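# Learning to Allocate under Horizon Uncertainty: Design Principles and the Spectrum of Minimax Regret

Claude

*Autonomous unpublished manuscript*

**Abstract.** A decision maker allocates $d$ resources to i.i.d. requests. The request distribution is arbitrary and unknown, $N\ge 0$ past requests are on record, and the number of arrivals $D\le T$ is random with a known law. We determine the minimax regret against the fluid benchmark, up to logarithmic factors, for every $d\ge2$, every $N$, and every law of $D$ with median at least $d$. Two features of that law decide the answer: its concentration and its risk of early termination. With no prior data, the regret exponents fill the interval $[0,2/3]$. Regret is polylogarithmic when $D$ is uniform on $[T/2,T]$, of order $T^{1/3}$ when $D$ is uniform on $[1,T]$, and of order $T^{3/5}$ when a deadline is combined with discounting. Horizon uncertainty can therefore push regret far below or far above the familiar $\sqrt T$. One polynomial-time policy attains all these rates. It adapts the simulation-based algorithm RAMS of Besbes, Kanoria and Kumar, and it answers their question of whether RAMS can achieve sublinear regret under an uncertain horizon.

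## 1. Introduction

A seller who commits inventory to requests one at a time rarely knows what future requests will look like, or how many will come. Most of the theory assumes that their number $T$ is known. Regret then depends on the shape of the request distribution. It is bounded for a few types and logarithmic for regular densities, and Besbes, Kanoria and Kumar (2022) showed that thin mass near gaps in the support produces every exponent in $(0,1/2)$. Over all distributions, known or unknown, the worst case is of order $\sqrt T$.

Besbes et al. also proposed RAMS, a data-driven policy that scores each action by solving hindsight problems on simulated futures. They noted that its direct implementation has linear regret when the horizon is random. They left open whether it can be repaired and, more broadly, how to allocate near-optimally under horizon uncertainty.

This paper addresses three questions. *(i) If nothing is assumed about the requests, which features of the horizon determine regret? (ii) How should a policy use a limited sample? (iii) Is one policy near-optimal for every horizon law and every amount of data?*

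*(i) Drivers of regret.* We define a quantity $\mathcal R$ from the law of $D$, the number of resources and the sample size (Definition 1). Every policy has worst-case regret at least a universal constant times $\mathcal R$ (Theorem 1). Table 1 lists some values.

| Horizon | $\mathcal R$ with no data | $\mathcal R$ with $N\ge T$ |
|---|---|---|
| uniform on $[T/2,T]$ | $d$ | $d$ |
| uniform on $[1,T]$ | $d^{2/3}T^{1/3}$ | $d$ |
| exactly $T$ | $\sqrt{dT}$ | $\sqrt{dT}$ |
| deadline $T$, discount factor $e^{-1/T}$ | $d^{2/5}T^{3/5}$ | $\sqrt{dT}$ |
| worst law on $[1,T]$ | $d^{1/3}T^{2/3}$ | $\sqrt{dT}$ |

*Table 1. Minimax regret up to logarithmic factors.*

*(ii) Design principles.* A dispersed horizon forces quadratic growth on the dual of the fluid problem, whatever the request distribution (Lemma 1). A policy can create the dispersion it needs by smoothing the horizon law at the resolution of its data. Together with pooling of scenarios, this gives a version of RAMS with a guarantee for every distribution (Theorem 2).

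*(iii) Unifying algorithm.* When data are scarce, the policy first runs scale models of the whole season, each with a small share of the budget. Its regret is at most $\mathcal R$ times a polylogarithmic factor (Theorem 3). It needs no finite support, density bound, nondegeneracy, or lower bound on the budgets.

### 1.1. Related Literature

For a known horizon and distribution, see Arlotto and Gurvich (2019) and Vera and Banerjee (2021) on bounded regret, and Bray (2019) and Jiang, Ma and Zhang (2022) on polylogarithmic regret. Zhang (2026a) proves that the $\log^2T$ rate of Besbes et al. is tight. Zhang (2026b) extends their spectrum, and the analysis of RAMS, to continuous request sizes.

For an unknown distribution, square-root losses are attainable in general (Kleinberg 2005; Agrawal, Wang and Ye 2014; Balseiro, Lu and Mirrokni 2023). Faster rates use nondegeneracy (Li and Ye 2022) or finitely many types (Li and Zhang 2026). Recent work on nonstationary arrivals assumes advance samples of the demand (Faw, Singla and Wang 2026; Feng, Jiang and Wang 2026; Xu et al. 2026). Its polylogarithmic bounds require regularity conditions.

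The closest work on random horizons is by Bai et al. (2023) and Aouad and Ma (2022), with a precursor in Besbes and Sauré (2014). They introduce the benchmark used here and obtain square-root losses, up to logarithms, for known distributions on finitely many types. Balseiro, Kroer and Kumar (2023) allow an unknown distribution and study competitive ratios for an adversarial horizon. To our knowledge, minimax learning rates under a random horizon have not appeared in this literature.

Our proofs borrow several ideas. Doubling epochs with proportional budgets come from Kleinberg (2005) and Agrawal et al. (2014). Period-by-period accounting against a relaxation follows Vera and Banerjee (2021). Deriving fast rates from quadratic growth is standard in statistics (Bartlett and Mendelson 2006). Lemma 6 uses sample compression (Littlestone and Warmuth 1986), and the reweighting in Lemma 7 is that of Cohen et al. (2015). The learning lower bound uses Assouad's method.

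**Organization of the paper.** Section 2 sets up the model and Section 3 gives the lower bound. Section 4 adapts RAMS to a fixed sample, and Section 5 removes the need for one. Section 6 concludes. Proofs are in the appendix.

## 2. Model

There are $d$ resources with budget $B\in\mathbb R^d_+$ and a finite action set $\mathcal A$ with $|\mathcal A|\ge2$. A request $\theta$ reveals a reward $r(\theta,a)\in[0,1]$ and a consumption vector $c(\theta,a)\in\mathbb R^d_+$ for each action $a$. A null action earns and consumes nothing. Requests $\theta_1,\theta_2,\dots$ are i.i.d. from an unknown distribution $F$. In period $t$ the policy chooses an action, earns $r_t$ and consumes $c_t$. The remaining budget $B_{t+1}=B_t-c_t$ must stay nonnegative. This model includes network revenue management, online matching and the multisecretary problem.

The season ends without warning after $D\in\{1,\dots,T\}$ requests, where $T\ge d$ and $D$ is independent of the requests. The policy knows $B$, the weights $w_t=\mathbb P(D\ge t)$, and $N$ independent draws from $F$. We write $N=\infty$ when $F$ is known or can be simulated. A policy $\pi$ can be viewed as running for $T$ periods, with value $V^\pi=\mathbb E\sum_t w_tr_t$. The model thus also covers discounting.

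**The benchmark.** Write $Ff=\int f\,dF$. For a finitely supported real sequence $w$ and prices $\lambda\in\mathbb R^d_+$, define
$$h(y,\lambda;\theta)=\max_a\{y\,r(\theta,a)-\lambda\cdot c(\theta,a)\},$$
$$g^w_t(\lambda,b)=\lambda\cdot b+\sum_{s\ge t}Fh(w_s,\lambda),\qquad V^w_t(b)=\inf_{\lambda\ge0}g^w_t(\lambda,b).\tag{1}$$
The function $h$ is jointly convex in $(y,\lambda)$, is nondecreasing and 1-Lipschitz in $y$, and satisfies $0\le h\le y^+$.

Our benchmark is $V^{\rm fl}=V_1^w(B)$. It is the dual value of the fluid program of Bai et al. (2023),
$$\max_x\ \sum_t w_t\,F\sum_a x_t(\cdot,a)r(\cdot,a)\quad\text{s.t.}\quad\sum_tF\sum_ax_t(\cdot,a)c(\cdot,a)\le B,$$
where each $x_t(\theta,\cdot)$ is a distribution over actions. The dual value is at least the primal value, and the two agree when $F$ has finite support.

For any policy started with budget $b$, any real weights $w$ and any fixed $\lambda$, expanding (1) gives
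$$g_1^w(\lambda,b)-\mathbb E\Big[\sum_{s<t}w_sr_s+g_t^w(\lambda,B_t)\Big]=\mathbb E\sum_{s<t}\delta_s,\tag{2}$$
where $\delta_s=h(w_s,\lambda;\theta_s)-w_sr_s+\lambda\cdot c_s\ge0$. Hence $V^{\rm fl}$ bounds the value of every policy, even one that sees all requests in advance but not $D$. We study
$$\mathrm{Regret}(\pi)=V^{\rm fl}-V^\pi,\qquad \mathrm{Regret}^\star=\sup_B\,\inf_\pi\,\sup_F\,\mathrm{Regret}(\pi).$$

A *profile* is a nonincreasing sequence in $[0,1]$ that vanishes after period $T$. We put $\mathcal L=\ln(2T|\mathcal A|)$. The symbols $C$ and $c_0$ denote positive universal constants that may change from line to line.

## 3. Limits on Achievable Performance

### 3.1. Two Features of the Horizon Law

Suppose a product should sell out around period $t$. Informally, $n$ observations spread over $d$ resources locate that date to within $t\sqrt{d/n}$ periods, and demand noise alone moves it by $\sqrt{dt}$. The error matters only if the season may end inside this window.

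**Definition 1.** For $n,t\ge d$ let $\ell_n(t)=\big\lceil t\sqrt{d/\min(n,t)}\,\big\rceil$. Define
$$\mathsf{Conc}(n)=\max_{t\ge d}\ \ell_n(t)\,\mathbb P\big(t\le D<t+\ell_n(t)\big),\qquad \mathsf{Early}(u)=\max_{1\le s\le u}\ s\,\mathbb P(s\le D<u),$$
$$\mathcal R=\mathcal R(N)=d+\min_{d\le u\le T}\big\{\mathsf{Early}(u)+\mathsf{Conc}(N+u)\big\}.$$
For a general profile $w$, define $\mathsf{Conc}_w(n)$ by using $w_t-w_{t+\ell_n(t)}$ in place of the probability.

Here $u$ is the length of a learning phase, $\mathsf{Early}(u)$ is its cost, and $\mathsf{Conc}(N+u)$ is the cost of the uncertainty that remains. In the examples below, $d\ge2$, the ratio $T/d$ is large, and constants may depend on $\beta>0$.

**Example 1 (A forecast with bounded error).** Let $D$ be uniform on $\{T-\sigma+1,\dots,T\}$ with $\sigma\le T/2$. Then $\mathsf{Early}(u)=0$ for $u\le T/2$. For every $N$,
$$\mathcal R\asymp\min\{\sqrt{dT},\ dT/\sigma\}.$$

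**Example 2 (A dispersed horizon).** Let $\mathbb P(D\le t)=(t/T)^\beta$. Then $\mathsf{Early}(u)\asymp u(u/T)^\beta$ and $\mathsf{Conc}(n)\asymp dT/\min(n,T)$. Balancing the two terms gives
$$\mathcal R\asymp d\,\min\big\{(T/d)^{1/(2+\beta)},\ 1+T/N\big\}.$$

**Example 3 (Early termination and a deadline).** Let $\mathbb P(D\le t)=\frac12(t/T)^\beta$ for $t<T$. The order of $\mathsf{Early}$ is unchanged, but now $\mathsf{Conc}(n)\asymp T\sqrt{d/\min(n,T)}$. Hence
$$\mathcal R\asymp\min\Big\{d\,(T/d)^{(2+\beta)/(3+2\beta)},\ T\sqrt{d/\min(N,T)}\Big\}.$$
The discounted profile $w_t=e^{-(t-1)/T}\mathbf 1\{t\le T\}$ has the same orders as the case $\beta=1$.

**Example 4 (The hardest law).** Always $\mathsf{Early}(u)\le u$ and $\mathsf{Conc}(u)\le2T\sqrt{d/u}$ for $u\le T$, so $\mathcal R\le Cd^{1/3}T^{2/3}$. For $N=0$ this order is attained when $D$ is uniform on the two points $\lceil d^{1/3}T^{2/3}\rceil$ and $T$.

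### 3.2. A Lower Bound for Every Horizon Law

**Theorem 1 (lower bound).** *Let $d\ge2$ and $\mathbb P(D\ge d)\ge1/2$. For every $N$,*
$$\mathrm{Regret}^\star\ge c_0\,\mathcal R .$$
*The bound holds already for accept/reject problems with $O(d)$ types.*

*Discussion of Theorem 1.* The hard instance has pairs of nearly symmetric resources. Exactly one resource in each pair is scarce, and identifying it takes more than $N+u$ observations. Meanwhile two side products are on offer, each leaning on one of the resources. Selling the wrong one wastes scarce capacity. Waiting is also costly, because the season may end. The first error is worth about $\mathsf{Conc}(N+u)$ and the second about $\mathsf{Early}(u)$, and no policy avoids both.

## 4. Design Principles for a Fixed Sample

### 4.1. Smoothing the Horizon and Pooling the Scenarios

If each simulated scenario has its own horizon, its hindsight solution knows when the season ends and misprices inventory. We change RAMS in two ways. Rewards are weighted by a smoothed survival curve, and the scenarios are solved together with a shared budget.

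**Algorithm 1 (Pooled RAMS).** The inputs are a profile $w$, a budget $b$, and a sample of size $n$ with $d\le n\le T$. Let $\hat F$ be the empirical distribution.

1. *Smooth.* Put $t_1=d$ and $t_{k+1}=t_k+\ell_n(t_k)$. Let $v$ agree with $w$ at these points and be linear between them. Put $v_t=w_d$ for $t<d$.
2. *Pool.* Let $\hat g_t$ and $\hat V_t$ be the functions in (1) with weights $v$ and distribution $\hat F$.
3. *Act.* In period $t$, choose a feasible action maximizing $v_t\,r(\theta_t,a)+\hat V_{t+1}(B_t-c(\theta_t,a))$.

To see the link with RAMS, form $n$ scenarios by cycling through the sample from each starting point. Then $n\hat V_t(b)$ is their joint fractional hindsight value with budget $nb$. Each period requires at most $|\mathcal A|$ linear programs of polynomial size.

### 4.2. Performance Analysis

Let $\rho_t=\max_{s\ge t}(v_s-v_{s+1})$, and let $\|\cdot\|$ be the $L^2(\hat F)$ norm. The next lemma replaces the usual regularity assumptions on $F$.

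**Lemma 1 (quadratic growth).** *Fix $t_0$ and $b\ge0$. Let $\mu$ minimize $\hat g_{t_0}(\cdot,b)$, and put $\Psi(\lambda)=\hat g_{t_0}(\lambda,b)-\hat V_{t_0}(b)$. For every sample, every $\lambda\ge0$ and every $t\ge t_0$,*
$$\|h(v_t,\lambda)-h(v_t,\mu)\|^2\le8\rho_t\Psi(\lambda)+4\rho_t^2 .$$

Optimal prices may be far from unique, but all near-optimal prices give the requests nearly the same surplus. The reason is that the plan for any one type can be shifted in time at second-order cost.

**Theorem 2.** *With probability at least $1-1/T$ over the sample, the following holds simultaneously for all profiles $w$, budgets $b$ and periods $t$. On fresh requests, Algorithm 1 satisfies*
$$\mathbb E\Big[\sum_{s<t}w_sr_s+V_t^w(B_t)\Big]\ \ge\ V_1^w(b)-C\mathcal L^3\big(d+\mathsf{Conc}_w(n)\big).$$

*Discussion of Theorem 2.* The guarantee uses the original weights and the true distribution. It also allows the run to be interrupted, with leftover inventory credited at its fluid value. Section 5 relies on this. On the exceptional samples the loss is at most $T$, which adds at most $1$ in expectation. Taking $n=T$ and $t=T+1$ answers the question of Besbes et al.

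**Corollary 1 (RAMS with a simulator).** *For every horizon law, Algorithm 1 with $T$ simulated requests has regret at most $C\mathcal L^3(d+\mathsf{Conc}(\infty))\le C\mathcal L^3\sqrt{dT}$.*

## 5. Unifying Algorithm: RAMS with Pilot Seasons

### 5.1. Algorithmic Description

Rejecting $u$ requests to collect a sample can cost order $u$, which may far exceed $\mathsf{Early}(u)$. We instead sell while learning. Each *pilot* compresses the whole season by a factor $M$ and receives a $1/M$ share of the budget. Errors made with little data are then confined to a small share.

**Algorithm 2 (Pilot RAMS).** Let $u$ attain the minimum in Definition 1.

1. If $N\ge u$, run Algorithm 1 with $w$, $B$ and $\min(N,T)$ past requests, and skip the remaining steps.
2. Otherwise let $\bar u=2^Jd$, where $J$ is the largest integer with $2^Jd\le u$. Put $\bar w_s=\min(w_s,w_{\bar u})$. Take the null action in the first $d$ periods.
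3. For $j=0,\dots,J-1$, put $n_j=2^jd$ and $M_j=\bar u/n_j$. In periods $n_j+1,\dots,2n_j$, run the first $n_j$ steps of Algorithm 1 with profile $w^j_s=\bar w_{sM_j}$, budget $B/M_j$, and the first $n_j$ requests as the sample.
4. From period $\bar u+1$, run Algorithm 1 with profile $(w_{\bar u+s})_{s\ge1}$, all remaining inventory, and the first $\bar u$ requests as the sample.

### 5.2. Performance Analysis

**Theorem 3 (matching upper bound).** *For every $d\ge1$, every $N$, every horizon law, every $F$ and every $B$,*
$$\mathrm{Regret}(\text{Pilot RAMS})\le C\,\mathcal R\,\ln^4(2T|\mathcal A|).$$

Theorems 1 and 3 determine the minimax regret up to logarithmic factors. Applying them to Examples 1–4 gives Table 1 and the following.

**Corollary 2 (the spectrum).** *Fix $d\ge2$ and $\mathcal A$, and let $N=0$. For each $\alpha\in[0,2/3]$ there are horizon laws on $\{1,\dots,T\}$ with $\mathrm{Regret}^\star=\tilde\Theta(T^\alpha)$. No larger exponent occurs.*

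*Discussion of Corollary 2.* The rates in Examples 2–4 are costs of learning and do not come from slack in the benchmark. By Corollary 1, the optimal policy that knows $F$ is within a polylogarithmic amount of $V^{\rm fl}$ in Example 2, and within $\tilde O(\sqrt T)$ in Examples 3 and 4. Both gaps are of lower order than $\mathcal R(0)$. The same exponents therefore hold for regret against that informed policy.

## 6. Conclusion

For arbitrary unknown request distributions, minimax regret is determined by two explicit features of the horizon law. A dispersed horizon supplies the curvature that is usually assumed of the requests. A risk of early termination forces decisions before the data arrive. Smoothing, pooling and pilot seasons let RAMS balance the two effects.

Some questions remain open. We have not optimized the logarithmic factor. The learning lower bound uses two resources and non-integer consumption, so better rates may hold for the multisecretary problem or for matching. Finally, we take the horizon law as known, and learning it across seasons is a natural next step.

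## References

- Agrawal S, Wang Z, Ye Y (2014). A dynamic near-optimal algorithm for online linear programming. *Oper. Res.* 62(4).
- Aouad A, Ma W (2022). A nonparametric framework for online stochastic matching with correlated arrivals. arXiv:2208.02229.
- Arlotto A, Gurvich I (2019). Uniformly bounded regret in the multisecretary problem. *Stochastic Systems* 9(3).
- Bai Y, El Housni O, Jin B, Rusmevichientong P, Topaloglu H, Williamson DP (2023). Fluid approximations for revenue management under high-variance demand. *Management Sci.* 69(7).
- Balseiro S, Kroer C, Kumar R (2023). Online resource allocation under horizon uncertainty. *SIGMETRICS*.
- Balseiro S, Lu H, Mirrokni V (2023). The best of many worlds: Dual mirror descent for online allocation problems. *Oper. Res.* 71(1).
- Bartlett P, Mendelson S (2006). Empirical minimization. *Probab. Theory Related Fields* 135.
- Batson J, Spielman D, Srivastava N (2012). Twice-Ramanujan sparsifiers. *SIAM J. Comput.* 41(6).
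- Besbes O, Kanoria Y, Kumar A (2022). Dynamic resource allocation: Algorithmic design principles and spectrum of achievable performances. arXiv:2205.09078.
- Besbes O, Sauré D (2014). Dynamic pricing strategies in the presence of demand shifts. *M&SOM* 16(4).
- Bray R (2019). Logarithmic regret in multisecretary and online linear programs with continuous valuations. arXiv:1912.08917.
- Cohen M, Lee YT, Musco C, Musco C, Peng R, Sidford A (2015). Uniform sampling for matrix approximation. *ITCS*.
- Faw M, Singla S, Wang Y (2026). Online allocation using few samples. arXiv:2609.17343.
- Feng Y, Jiang J, Wang Y (2026). Non-stationary online resource allocation: Learning from a single sample. arXiv:2602.18114.
- Goldberg P, Jerrum M (1995). Bounding the Vapnik–Chervonenkis dimension of concept classes parameterized by real numbers. *Machine Learning* 18.
- Jiang J, Ma W, Zhang J (2022). Degeneracy is OK: Logarithmic regret for network revenue management with indiscrete distributions. arXiv:2210.07996.
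- Kleinberg R (2005). A multiple-choice secretary algorithm with applications to online auctions. *SODA*.
- Li M, Zhang J (2026). A first-order learning algorithm for online resource allocation with constant regret. arXiv:2609.05895.
- Li X, Ye Y (2022). Online linear programming: Dual convergence, new algorithms, and regret bounds. *Oper. Res.* 70(5).
- Littlestone N, Warmuth M (1986). Relating data compression and learnability. Technical report.
- Maurer A, Pontil M (2009). Empirical Bernstein bounds and sample variance penalization. *COLT*.
- Vera A, Banerjee S (2021). The Bayesian prophet: A low-regret framework for online decision making. *Management Sci.* 67(3).
- Xu H, Shen O, Glynn P, Ye Y, Jaillet P (2026). A single-sample polylogarithmic regret bound for nonstationary online linear programming. arXiv:2603.14673.
- Zhang J (2026a). Tight lower bounds for the multi-secretary problem via Bellman certificates. arXiv:2607.02150.
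- Zhang J (2026b). Online resource allocation with continuous random consumption: Regret under degeneracy. arXiv:2607.02196.

# Appendix

Appendices A, B and C prove Theorems 1, 2 and 3. We first record some facts about windows. The length $\ell_n(t)$ is at most $t$, nondecreasing in $t$ and nonincreasing in $n$. Also $\mathsf{Conc}(n)=\mathsf{Conc}(\infty)$ for $n\ge T$.

**Lemma 2.** *Let $n,t\ge d$.*

*(a) For every integer $L\ge1$, $\ w_t-w_{t+L}\le\lceil L/\ell_n(t)\rceil\,\mathsf{Conc}(n)/\ell_n(t)$.*

*(b) If $n\le n'\le4n$, then $\mathsf{Conc}(n')\le\mathsf{Conc}(n)\le4\,\mathsf{Conc}(n')$.*

*Proof.* A window of length $\ell_n(t)$ that starts at $t'\ge t$ has probability at most $\mathsf{Conc}(n)/\ell_n(t')\le\mathsf{Conc}(n)/\ell_n(t)$. Covering by such windows gives (a). Part (b) follows from (a) and $\ell_{n'}\le\ell_n\le2\ell_{n'}$. ∎

## A. Proof of Theorem 1

**Lemma 3.** *$\mathrm{Regret}^\star\ge c_0(d+\mathsf{Conc}(\infty))$.*

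**Lemma 4.** *Let $u\ge d$, $n=N+u$, $t\ge n$, $\ell=\ell_n(t)$ and $q=w_t-w_{t+\ell}$. Then $\mathrm{Regret}^\star\ge c_0\min\{\mathsf{Early}(u),\ell q\}$.*

Fix $u\in[d,T]$, and let $t$ attain the maximum in $\mathsf{Conc}(N+u)$. If $t\ge N+u$, apply Lemma 4. Otherwise $\mathsf{Conc}(N+u)\le\mathsf{Conc}(\infty)$, and Lemma 3 applies. In both cases
$$\mathrm{Regret}^\star\ge c_0\min\{\mathsf{Early}(u),\mathsf{Conc}(N+u)\}.\tag{3}$$
Let $u_0$ be the least $u\in[d,T]$ with $\mathsf{Early}(u)\ge\mathsf{Conc}(N+u)$.

- If there is none, the choice $u=T$ gives $\mathcal R\le d+2\,\mathsf{Conc}(\infty)$.
- If $u_0=d$, then $\mathcal R\le3d$.
- Otherwise the choice $u_0-1$ and Lemma 2(b) give $\mathcal R\le d+8\,\mathsf{Conc}(N+u_0)$.

Lemma 3, together with (3) at $u_0$ in the last case, proves the theorem. ∎

### A.1. Proof of Lemma 3

Let type $k\le d$ have reward $1$, consume one unit of resource $k$, and arrive with probability $p$. All other requests are worthless.

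First take $p=1/d$ and all budgets equal to $1/2$. No request can be served, while $V^{\rm fl}\ge\mathbb E\min(D,d/2)\ge d/4$. This also handles all windows with $t<160d$, since they have $\ell_\infty(t)\le13d$.

For $t\ge160d$ take $p=1/(160d)$ and all budgets equal to $pt$. Let $X_s\sim\mathrm{Bin}(s,p)$ and
$$\gamma(s)=\min(pt,ps)-\mathbb E\min(pt,X_s)\ge0 .$$
The fluid plan that accepts everything for $t$ periods shows that every policy has regret at least $d\,\mathbb E\gamma(D)$.

The variance $\varsigma^2$ of $X_t$ is at least $pt/2\ge1/2$, and its fourth central moment is at most $3\varsigma^4+\varsigma^2\le5\varsigma^4$. Hölder's inequality gives $\mathbb E|X_t-pt|\ge\varsigma/\sqrt5$. Hence $d\gamma(t)=\frac d2\mathbb E|X_t-pt|\ge\sqrt{dt}/80$.

The function $\gamma$ is a difference of two nondecreasing $p$-Lipschitz functions, so it is $p$-Lipschitz. For $t\le s<t+\ell_\infty(t)$ we get $d\gamma(s)\ge\sqrt{dt}/160\ge\ell_\infty(t)/320$. ∎

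### A.2. Proof of Lemma 4

We may assume $q>0$ and $\mathsf{Early}(u)=s_0\xi>0$, where $\xi=w_{s_0}-w_u$. Maximality of $s_0$ gives $w_s-w_u\le s_0\xi/s$ for all $s$. Put
$$y^-=w_u+\xi/2,\qquad y^+=w_u+3\xi,\qquad \eta=\min\Big\{1,\frac{\ell q}{5s_0\xi}\Big\},\qquad\varepsilon=\frac\ell t,\qquad p=\frac1{64d}.$$
Then $\varepsilon\le\min\{1,2\sqrt{d/n}\}$. Let $s^\pm$ be the number of periods with $w_s>y^\pm$, so that $s^+\le s^-<2s_0$.

*The instances.* Form $k=\lfloor d/2\rfloor\ge d/3$ pairs of resources. Each pair has a hidden state in $\{1,2\}$ and four types of its own.

| Type | Reward | Consumption | Probability in state 1 | Probability in state 2 |
|---|---|---|---|---|
| $P_1$ | $1$ | $(w_t,w_{t+\ell})$ | $p(1+\varepsilon)$ | $p(1-\varepsilon)$ |
| $P_2$ | $1$ | $(w_{t+\ell},w_t)$ | $p(1-\varepsilon)$ | $p(1+\varepsilon)$ |
| $S_1$ | $\eta$ | $\eta(y^+,y^-)$ | $p$ | $p$ |
| $S_2$ | $\eta$ | $\eta(y^-,y^+)$ | $p$ | $p$ |

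The remaining probability goes to a worthless type.

*The fluid solution.* In state 1, consider the plan that accepts $P_1,P_2,S_1,S_2$ during the first $t,\ t+\ell,\ s^+,\ s^-$ periods, respectively. Periods after $T$ have weight zero, and including them does not change the fluid value. Each decision maximizes $w_sr-\lambda\cdot c$ at the price $\lambda=(1,0)$. The plan's use of resource 1 minus its use of resource 2 is
$$pq\big[(1+\varepsilon)t-(1-\varepsilon)(t+\ell)\big]-p\eta(y^+-y^-)(s^--s^+)\ \ge\ pq\ell-5p\eta s_0\xi\ \ge\ 0 .$$
Set both budgets equal to the plan's use of resource 1. The plan is then feasible and complementary to $(1,0)$, so this price is optimal. By symmetry, $(0,1)$ is optimal in state 2 with the same budgets. By (2), regret is at least $\mathbb E\sum_s\delta_s$ at these prices.

*Unavoidable mistakes.* For $s_0/2\le s\le s_0$ we have $w_u+\xi\le w_s\le w_u+2\xi$. In such a period, accepting $S_1$ in state 1 gives $\delta_s\ge\eta\xi$. Rejecting it in state 2 gives $\delta_s\ge\eta\xi/2$.

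The decision rests on at most $n$ earlier observations. Flipping the state of one pair changes the law of one observation by squared Hellinger distance
$$2p\big(\sqrt{1+\varepsilon}-\sqrt{1-\varepsilon}\big)^2\le4p\varepsilon^2 .$$
The total variation distance between the two histories is thus at most $\sqrt{4np\varepsilon^2}\le1/2$.

Draw the states independently and uniformly. Each such decision is then wrong with probability at least $1/4$, so the average regret is at least
$$k\cdot\frac{s_0}2\cdot p\cdot\frac14\cdot\frac{\eta\xi}2\ \ge\ c_0\min\{s_0\xi,\ \ell q\}.\qquad∎$$

## B. Analysis of Pooled RAMS

### B.1. Proof Outline

We fix a price $\lambda^*$ that is nearly optimal for the true smoothed problem, and follow its suboptimality in the empirical dual as inventory is used. This quantity grows for two reasons. A single request differs from the average request, which Lemma 8 controls. The sample also differs from $F$, which Lemmas 1 and 6 control. A convexity argument then passes from $v$ back to $w$.

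### B.2. Cited Results and Helper Lemmas

**Fact 1** (Maurer and Pontil 2009, Theorem 6). Let $m\ge16$. Suppose a class of $[0,1]$-valued functions has, on any $2m$ points, a sup-norm $1/m$-cover of size at most $\mathcal N$. Put $\kappa=\ln(10\mathcal N/\delta)$. With probability at least $1-\delta$, an i.i.d. sample of size $m$ satisfies
$$Ff-\hat Ff\le\sqrt{18\kappa\,\mathrm{Var}_m(f)/m}+15\kappa/(m-1)$$
for all $f$ in the class, where $\mathrm{Var}_m$ is the unbiased sample variance.

**Fact 2** (Warren's bound; see Goldberg and Jerrum 1995). Any $m\ge k$ polynomials of degree at most $d$ in $k$ real variables realize at most $(8edm/k)^k$ sign patterns in $\{-,0,+\}^m$.

**Fact 3** (Batson, Spielman and Srivastava 2012). If $G=\sum_iz_iz_i^\top$ with $z_i\in\mathbb R^d$, some nonnegative combination $H$ of at most $9d$ of the summands satisfies $G/4\preceq H\preceq G$.

Put $K=\mathsf{Conc}_w(n)$ and $\epsilon=C_1d\mathcal L/n$, where $C_1$ is a sufficiently large universal constant. Put
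$$a_t=\sqrt{8\epsilon\rho_t},\qquad z_t=d\mathcal L\rho_t+\epsilon v_t .$$
Since $t_{k+1}\le2t_k$, we have $v_t=0$ for $t\ge2T$. Hence $\rho_t\le v_t\le2T\rho_t$.

**Lemma 5 (smoothing).**

*(a) $(\sum_ta_t)^2+\sum_tz_t\le C\mathcal L^3K$.*

*(b) For every $\lambda\ge0$ and every type, $\sum_t\big[h(w_t,\lambda)+h(2v_t-w_t,\lambda)-2h(v_t,\lambda)\big]\le C(d+\mathcal LK)$.*

Call a matrix *sparse* if it is a nonnegative combination of at most $9d$ matrices $cc^\top$, where each $c$ is the consumption vector of an action of a sample point. Let $\mathcal S(H,y,\mu,\gamma)$ be the set of types that have no action satisfying both
$$cc^\top\preceq H\qquad\text{and}\qquad yr-\mu\cdot c\ge h(y,\mu)-\gamma .$$

**Lemma 6 (representative samples).** *With probability at least $1-1/T$, both of the following hold.*

*(a) For all $y,\lambda,\mu\ge0$, the function $\Delta=h(y,\lambda)-h(y,\mu)$ satisfies $|(F-\hat F)\Delta|\le\sqrt\epsilon\,\|\Delta\|+\epsilon y$.*

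*(b) Every set $\mathcal S=\mathcal S(H,y,\mu,\gamma)$ with $H$ sparse satisfies $F(\mathcal S)\le4\hat F(\mathcal S)+\epsilon$.*

**Lemma 7 (reweighting).** *Let $\nu$ be a finite measure on finitely many items, each carrying a vector $c\in\mathbb R^d$. There is a nonnegative combination $H$ of at most $9d$ of the matrices $cc^\top$ with the following properties.*

*(a) The items with $cc^\top\not\preceq H$ have total mass at most $4d$.*

*(b) Every vector $c'$ with $c'c'^\top\preceq H$ equals $\int fc\,d\nu$ for some $f$ with $|f|\le1/2$ and $\int f^2d\nu\le1$.*

**Lemma 8 (one period).** *Suppose the sample satisfies Lemma 6. Fix $t$ and $b\ge0$, let $\mu$ minimize $\hat g_t(\cdot,b)$, and define*
$$\zeta(\theta)=\hat V_t(b)+h(v_t,\mu;\theta)-\hat Fh(v_t,\mu)-\max_{a:\,c(\theta,a)\le b}\big\{v_tr(\theta,a)+\hat V_{t+1}(b-c(\theta,a))\big\}.$$
*Then $F\zeta\le Cz_t$.*

### B.3. Proof of Theorem 2

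Fix a sample satisfying Lemma 6. This event does not depend on $w$ or $b$. Put $\Gamma=1+\mathcal L^3K$.

*Step 1: the true and empirical duals are comparable.* Fix any $t$ and $b'\ge0$. Let $\mu$ and $\Psi$ be as in Lemma 1 for this pair, and put $\Delta_s=h(v_s,\lambda)-h(v_s,\mu)$. Lemmas 1 and 6(a), with $2\sqrt\epsilon\rho_s\le\rho_s+\epsilon v_s$, give
$$|(F-\hat F)\Delta_s|\le a_s\sqrt{\Psi(\lambda)}+2z_s\qquad(s\ge t).\tag{4}$$
We have $g_t^v(\lambda,b')-g_t^v(\mu,b')=\Psi(\lambda)+\sum_{s\ge t}(F-\hat F)\Delta_s$. Summing (4) and using Lemma 5(a) therefore gives
$$\tfrac12\Psi(\lambda)-C\Gamma\ \le\ g_t^v(\lambda,b')-g_t^v(\mu,b')\ \le\ \tfrac32\Psi(\lambda)+C\Gamma .$$
The left inequality holds for all $\lambda$, so $g_t^v(\mu,b')$ is within $C\Gamma$ of $V_t^v(b')$. Hence
$$\tfrac12\Psi(\lambda)-C\Gamma\ \le\ g_t^v(\lambda,b')-V_t^v(b')\ \le\ \tfrac32\Psi(\lambda)+C\Gamma .\tag{5}$$

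*Step 2: the loss under the smoothed weights.* Choose $\lambda^*$ with $g_1^v(\lambda^*,b)\le V_1^v(b)+1$. Let
$$\Psi_t=\hat g_t(\lambda^*,B_t)-\hat V_t(B_t)\ge0,$$
and let $\delta_t$ be as in (2) for $v$ and $\lambda^*$. By (5), $\Psi_1\le C\Gamma$.

Let $\mu_t$ and $\zeta_t$ be as in Lemma 8 at $(t,B_t)$, and put $\Delta_t=h(v_t,\lambda^*)-h(v_t,\mu_t)$. The policy attains the maximum in the definition of $\zeta_t$. Substituting that definition gives
$$\delta_t+\Psi_{t+1}-\Psi_t=\Delta_t(\theta_t)-\hat F\Delta_t+\zeta_t(\theta_t).$$
Let $X_t=\mathbb E[\sum_{s<t}\delta_s+\Psi_t]$, so that $X_t\ge\mathbb E\Psi_t$. Condition on the past, apply (4) and Lemma 8, and use Jensen's inequality. This yields
$$X_{t+1}\le X_t+a_t\sqrt{X_t}+Cz_t .$$
Thus $\bar X=\max_tX_t$ is finite and satisfies $\bar X\le X_1+\sqrt{\bar X}\sum_ta_t+C\sum_tz_t$. By Lemma 5(a), $\bar X\le C\Gamma$. Now (2) and (5) give
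$$\mathbb E\Big[\sum_{s<t}v_sr_s+V_t^v(B_t)\Big]\ge g_1^v(\lambda^*,b)-\tfrac32X_t-C\Gamma\ge g_1^v(\lambda^*,b)-C\Gamma.\tag{6}$$

*Step 3: returning to the original weights.* Put $w'=2v-w$. For every $\lambda\ge0$, joint convexity of $h$ gives
$$g_t^w(\lambda,B_t)+g_t^{w'}(\lambda^*,B_t)\ge2g_t^v\big(\tfrac{\lambda+\lambda^*}2,B_t\big).$$
Hence $V_t^w(B_t)\ge2V_t^v(B_t)-g_t^{w'}(\lambda^*,B_t)$. Add the rewards, using $w=2v-w'$. Apply (6) to the terms in $v$ and (2) to the terms in $w'$. We obtain
$$\mathbb E\Big[\sum_{s<t}w_sr_s+V_t^w(B_t)\Big]\ge2g_1^v(\lambda^*,b)-g_1^{w'}(\lambda^*,b)-C\Gamma .$$
By Lemma 5(b), the right side is at least $g_1^w(\lambda^*,b)-C(d+\Gamma)$. Since $g_1^w(\lambda^*,b)\ge V_1^w(b)$, the theorem follows. ∎

### B.4. Proofs of the Helper Lemmas

**Proof of Lemma 1.** The empirical fluid problem is a finite linear program. Take an optimal solution $x$, extended by null actions. Permuting the periods of one sample point preserves consumption. We may therefore assume that each point's mean reward $\bar r_s$ under $x_s$ is nonincreasing in $s$. Let $\bar c_s$ be its mean consumption, and put
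$$\phi_s=v_s\bar r_s-\lambda\cdot\bar c_s,\qquad e_s=h(v_s,\lambda)-\phi_s\ge0 .$$
Since $x$ is feasible and has value $\hat V_{t_0}(b)$,
$$\Psi(\lambda)\ge\hat F\sum_{s\ge t_0}e_s.\tag{7}$$

Fix a sample point and an integer $L\ge0$. Write $\rho=\rho_t$. If $\rho=0$ then $v_t=0$ and the claim is trivial, so assume $\rho>0$. Define
$$P=\sum_{s\ge t}(v_s-v_{s+L})\bar r_s,\qquad Q=\sum_{s\ge t}(v_s-v_{s+L})\bar r_{s+L},\qquad W_\lambda=\sum_{s=t}^{t+L-1}h(v_s,\lambda).$$
Because $\bar r$ is nonincreasing with values in $[0,1]$, we have $P-Q\le\rho L^2$. Complementary slackness gives $v_s\bar r_s-\mu\cdot\bar c_s=h(v_s,\mu)$, and hence
$$(v_s-v_{s+L})\bar r_{s+L}\le h(v_s,\mu)-h(v_{s+L},\mu)\le(v_s-v_{s+L})\bar r_s .$$
Summing over $s\ge t$ shows that $Q\le W_\mu\le P$.

We now shift the plan in each direction.

- Delaying it by $L$ periods gives $h(v_{s+L},\lambda)\ge\phi_s-(v_s-v_{s+L})\bar r_s$. Summing gives $\sum_{s\ge t}e_s\ge W_\lambda-P$.
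- Advancing it gives $h(v_s,\lambda)\ge\phi_{s+L}+(v_s-v_{s+L})\bar r_{s+L}$. Summing, and using $\phi_s\le h(v_s,\lambda)$ for the first $L$ terms, gives $\sum_{s\ge t}e_s\ge Q-W_\lambda$.

Let $\Delta=h(v_t,\lambda)-h(v_t,\mu)$. The function $h(\cdot,\lambda)-h(\cdot,\mu)$ is 1-Lipschitz, being a difference of nondecreasing 1-Lipschitz functions. Therefore
$$\sum_{s\ge t}e_s\ge|W_\lambda-W_\mu|-\rho L^2\ge L|\Delta|-2\rho L^2 .$$
The integer $L$ nearest to $|\Delta|/(4\rho)$ makes the right side at least $\Delta^2/(8\rho)-\rho/2$. Average over the sample and use (7). ∎

**Proof of Lemma 5.** Let $\ell_k=\ell_n(t_k)$ and $q_k=w_{t_k}-w_{t_{k+1}}$, so that $\ell_kq_k\le K$.

(a) For $t_k\le s<t_{k+1}$ we have $v_s-v_{s+1}\le K/\ell_k^2$. Also $\ell_k^2\ge d\max(t_k,t_k^2/n)$ and $t_k\ge s/2$. Since $v$ is constant up to period $d$, it follows that for all $t$
$$\rho_t\le\frac{4K}d\min\Big\{\frac1t,\frac n{t^2}\Big\}.$$
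Summing over $t\le2T$ gives $\sum_t a_t\le C\sqrt K\mathcal L^{3/2}$ and $d\sum_t\rho_t\le CK\mathcal L$. Finally, $\sum_tv_t\le\sum_tt\rho_t\le CKn\mathcal L/d$. These three bounds give (a).

(b) As a function of $y$, $h$ is convex, vanishes for $y\le0$, and has slopes in $[0,1]$. It is thus a mixture, of total mass at most one, of functions $(y-y_0)^+$. It suffices to bound
$$\sum_t\big(|w_t-v_t|-|v_t-y_0|\big)^+$$
for each $y_0$. The periods $t<d$ contribute at most $d$.

On block $k$, both $w_t$ and $v_t$ lie in $I_k=[w_{t_{k+1}},w_{t_k}]$. The block contributes at most $\ell_kq_k\le K$, and it contributes nothing unless $\mathrm{dist}(y_0,I_k)<q_k$. Blocks with $q_k<1/T$ contribute at most $2$ in total.

Consider the other contributing blocks whose interval lies above $y_0$, ordered by distance from $y_0$. The intervals have disjoint interiors, so each $q_k$ exceeds the sum of its predecessors. There are therefore at most $1+\log_2T$ such blocks. The same holds below $y_0$, and at most one interval contains $y_0$ in its interior. ∎

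**Proof of Lemma 6.** If $n<32d$, then $\epsilon\ge2$ and both claims are trivial. Assume $n\ge32d$.

(a) By homogeneity we may take $y=1$. On $2n$ given types, the values $\lfloor n\,h(1,\lambda;\theta)\rfloor$ are determined by the signs of the affine functions $r(\theta,a)-\lambda\cdot c(\theta,a)-j/n$, for $0\le j\le n$. By Fact 2, the class of functions $(1+\Delta)/2$ has $\ln\mathcal N\le Cd\mathcal L$. The class is closed under $\Delta\mapsto-\Delta$. Apply Fact 1 with $\delta=1/(2T)$.

(b) Fix $9d$ pairs, each consisting of a sample index and an action, and condition on those sample points. The sets $\mathcal S$ built from them have $10d+2$ real parameters: the coefficients of $H$, together with $\mu$, $y$ and $\gamma$.

A symmetric matrix is positive semidefinite exactly when the $d$ elementary symmetric functions of its eigenvalues are nonnegative. These functions are polynomials in its entries. Membership of a type in $\mathcal S$ is thus decided by the signs of $d|\mathcal A|+|\mathcal A|^2$ polynomials of degree at most $d$ in the parameters. Fact 2 gives $\ln\mathcal N\le Cd\mathcal L$.

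Apply Fact 1 to the remaining sample points, of which there are at least $n/2$, with $\delta=(n|\mathcal A|)^{-9d}/(2T)$. Their empirical distribution $\hat F'$ satisfies $F(\mathcal S)\le2\hat F'(\mathcal S)+\epsilon$, and $\hat F'\le2\hat F$. A union bound over the choices of pairs completes the proof. ∎

**Proof of Lemma 7.** For item weights $q\in[0,1]$, put $G(q)=\int q\,cc^\top d\nu$. Fix $\tau>0$. Maximize the sum of the weights over the nonempty compact set on which every item satisfies
$$q\,cc^\top\preceq\tfrac14\big(G(q)+\tau I\big).$$
Raising one weight relaxes the constraints of all other items. At the maximum, each item with $q<1$ must therefore have $q\,c^\top(G(q)+\tau I)^{-1}c=1/4$. This expression integrates to at most $d$, so these items have mass at most $4d$.

Let $\tau\to0$ along a sequence on which the weights converge and this set of items is constant. The limit $G$ satisfies $q\,cc^\top\preceq G/4$ for all items, with $q=1$ outside a set of mass at most $4d$. Take $H$ from Fact 3. Then (a) holds.

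If $c'c'^\top\preceq H\preceq G$, then $c'=G\xi$ for some $\xi$ with $\xi^\top G\xi\le1$. Put $f=q\,(c\cdot\xi)$. Then $\int fc\,d\nu=c'$ and $f^2\le q(c\cdot\xi)^2\le1/4$. Also $\int f^2d\nu\le\xi^\top G\xi\le1$. This proves (b). ∎

**Proof of Lemma 8.** Write $\rho=\rho_t$. If $\rho=0$ then $\zeta=0$, so assume $\rho>0$. Let $x$ be an optimal empirical plan at $(t,b)$, and fix an integer $L\ge1$.

Take as items the triples $(i,s,a)$, where $i$ is a sample point, $t\le s<t+L$, and $x_s(i,a)>0$. Give each the mass $x_s(i,a)/n$ and the consumption vector of its action. Let $H$ be the matrix from Lemma 7.

*Vectors dominated by $H$ are cheap to release.* Suppose $c'c'^\top\preceq H$, and write $c'=\int fc\,d\nu$ as in Lemma 7(b). Consumption is nonnegative, so $c'\le\int c\,d\nu\le b$.

Fix $\lambda\ge0$, and write $\Psi=\Psi(\lambda)$ and $\Delta_s=h(v_s,\lambda)-h(v_s,\mu)$. By complementary slackness, every item satisfies
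$$(\lambda-\mu)\cdot c=e-\Delta_s,\qquad\text{where } e=h(v_s,\lambda)-v_sr+\lambda\cdot c\ge0 .$$
Inequality (7) gives $\int e\,d\nu\le\Psi$, and Lemma 1 gives $\int\Delta_s^2\,d\nu\le L(8\rho\Psi+4\rho^2)$. By the Cauchy–Schwarz inequality,
$$(\lambda-\mu)\cdot c'\le\tfrac12\Psi+\sqrt{L(8\rho\Psi+4\rho^2)}\le\tfrac34\Psi+10\rho L .$$
Lemma 1 also gives $\hat F\Delta_t\le\frac14\Psi+10\rho$. Substitute both bounds into
$$\hat g_{t+1}(\lambda,b-c')=\hat V_t(b)+\Psi-\hat Fh(v_t,\lambda)-\lambda\cdot c',$$
and minimize over $\lambda$. The result is
$$\hat V_{t+1}(b-c')\ge\hat V_t(b)-\hat Fh(v_t,\mu)-\mu\cdot c'-20\rho L.\tag{8}$$

*Most requests have such an action.* By (8), $\zeta\le21\rho L$ outside $\mathcal S=\mathcal S(H,v_t,\mu,\rho L)$. Every item satisfies
$$v_tr-\mu\cdot c\ge h(v_s,\mu)\ge h(v_t,\mu)-\rho L .$$
So if a sample point lies in $\mathcal S$, all of its items violate $cc^\top\preceq H$. These items have mass $L/n$, and Lemma 7(a) gives $\hat F(\mathcal S)\le4d/L$. By Lemma 6(b),
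$$F(\zeta>21\rho L)\le16d/L+\epsilon\qquad\text{for every }L\ge1 .$$

Applying (8) with $c'=0$ and $L=1$ shows that always $\zeta\le v_t+20\rho\le21v_t$. Integrate the tail bound over $[0,21v_t]$ and use $v_t\le2T\rho$. This gives $F\zeta\le Cd\rho\mathcal L+21\epsilon v_t$. ∎

## C. Proof of Theorem 3

Suppose first that $N\ge u$. Lemma 2(b) gives $\mathsf{Conc}(\min(N,T))=\mathsf{Conc}(N)\le4\,\mathsf{Conc}(N+u)$, and the claim follows from Theorem 2.

Now suppose $N<u$. Then $\bar u\le N+u<4\bar u$, so $\mathsf{Conc}(\bar u)\le4\mathcal R$. Put $\bar V=V_1^{\bar w}(B)$ and $U(b)=V^w_{\bar u+1}(b)$. The function $U$ is concave, being an infimum of affine functions.

*Step 1: flattening the early weights.* For $s<\bar u$ we have $w_s-\bar w_s\le w_s-w_u\le\mathsf{Early}(u)/s$. Since $h$ is 1-Lipschitz in the weight,
$$\bar V\ge V^{\rm fl}-(1+\ln T)\,\mathsf{Early}(u).\tag{9}$$

*Step 2: no pilot is much harder than the full season.* Fix $j$ and $t\ge d$. Write $M=M_j$, $\ell=\ell_{n_j}(t)$ and $\ell'=\ell_{\bar u}(tM)$. Since $\bar u=Mn_j$, we have $\ell'\ge\sqrt M\,\ell/2$. Lemma 2(a) gives
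$$\ell\,(w^j_t-w^j_{t+\ell})\le\ell\,(w_{tM}-w_{tM+\ell M})\le(2\sqrt M+1)\frac2{\sqrt M}\,\mathsf{Conc}(\bar u).$$
Hence $\mathsf{Conc}_{w^j}(n_j)\le6\,\mathsf{Conc}(\bar u)\le24\mathcal R$.

*Step 3: each pilot keeps its share of the value.* By monotonicity, for all $\lambda\ge0$ and all integers $s_0\ge0$,
$$\sum_{s>s_0}Fh(w^j_s,\lambda)\ \le\ \frac1{M_j}\sum_{i>s_0M_j}Fh(\bar w_i,\lambda)\ \le\ 1+\sum_{s>s_0}Fh(w^j_s,\lambda).$$
Taking $s_0=0$ and then $s_0=n_j$ gives
$$V_1^{w^j}(B/M_j)\ge\bar V/M_j-1,\qquad V^{w^j}_{n_j+1}(b)\le U(M_jb)/M_j .$$

Let $Y_j$ be the reward of pilot $j$ under the actual weights, and let $b_j$ be its leftover budget. During its $n_j$ steps, the pilot's own weights equal $w_{\bar u}$, and the actual weights are at least as large. Theorem 2 therefore gives
$$\mathbb E\big[Y_j+U(M_jb_j)/M_j\big]\ge\bar V/M_j-C\mathcal L^3\mathcal R.\tag{10}$$

Treat the first $d$ periods as a pilot with index $-1$, where $M_{-1}=\bar u/d$, $Y_{-1}=0$ and $b_{-1}=B/M_{-1}$. It also satisfies (10), because $U(B)\ge\bar V-\bar u$.

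*Step 4: merging the leftovers.* The shares $1/M_j$, for $-1\le j<J$, sum to one. So the policy is feasible and $B_{\bar u+1}=\sum_jb_j$. Sum (10) over $j$ and use the concavity of $U$. Since $J+1\le C\mathcal L$,
$$\mathbb E\Big[\sum_{t\le\bar u}w_tr_t+U(B_{\bar u+1})\Big]\ge\bar V-C\mathcal L^4\mathcal R.\tag{11}$$

The final profile is a shift of $w$, and $\ell_{\bar u}$ is nondecreasing. Its concentration at sample size $\bar u$ is thus at most $\mathsf{Conc}(\bar u)$. The budget $B_{\bar u+1}$ depends on the sample, but Theorem 2 holds for all budgets simultaneously. The final run therefore earns at least $\mathbb E\,U(B_{\bar u+1})-C\mathcal L^3\mathcal R$ in expectation. Combining this with (9) and (11) gives $V^\pi\ge V^{\rm fl}-C\mathcal L^4\mathcal R$. ∎
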